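\documentclass[reqno, 12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title[Limits of Closed Forms for Scan Statistics with $k \ge 4$]{Non-Existence of Single-Sum Formulae and Differential Transcendence for Continuous Scan Statistics: $P(k; N, w)$, $P_c(k; N, w)$, and $P_c(N + 2 - k; N, w)$ with Fixed $k \ge 4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{62E15, 60D05, 05A15, 12H05}
\keywords{Scan statistics, Multiple coverage, Waiting time, Generating functions, Differential transcendence}

\begin{document}

\begin{abstract}
The linear and circular scan distributions $P(k; N, w)$ and $P_c(k; N, w)$ give the probability that some window of width $w$ contains at least $k$ of $N$ uniform points. Yuan recently wrote $P(3; N, w)$, $P_c(3; N, w)$, and $P_c(N-1; N, w)$ as single sums, after obtaining their generating functions from a Riccati equation. We prove that each of these three results is the last in its family. Fix $k \ge 4$, and consider $P(k; N, w)$, $P_c(k; N, w)$, and the multiple coverage distribution $P_c(N+2-k; N, w)$. First, none of them is given on $0<w<1$ by a sum of $O(N)$ products of boundedly many integer powers of linear functions of $w$, even if each product has an arbitrary coefficient and is restricted to an arbitrary interval. Second, their generating functions, which are power series in the sample size and Laplace transforms in the length of the domain, satisfy no algebraic partial differential equation. Third, the mean waiting time for a cluster of $k$ points of a Poisson process satisfies no algebraic differential equation in the intensity. It is therefore an elementary function of the intensity if and only if $k \le 3$.
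\end{abstract}

\maketitle

\section{Introduction}

Take $N$ independent uniform points on the unit interval, and list them as $X_{(1)} \le \dots \le X_{(N)}$. The shortest window that holds $k$ of them has width $W(k) = \min_i (X_{(i+k-1)} - X_{(i)})$. On a circle of unit circumference, the corresponding width $W_c(k)$ is the same minimum taken over the periodic extension $X_{(i+N)} = X_{(i)} + 1$. As in \cite{GNW}, we write $P(k; N, w) = \mathbb{P}(W(k) \le w)$ and $P_c(k; N, w) = \mathbb{P}(W_c(k) \le w)$.

These functions answer two other classical questions. The probability that $N$ random arcs of length $1-w$ cover the circle at least $m$ times is $1 - P_c(N+1-m; N, w)$. Mixing $P(k; N, w)$ over a Poisson sample size gives the law of $\tau_k$, the first time at which a Poisson process has placed $k$ points in a window of unit length.

Simple exact formulae have been found one case at a time. Burnside \cite{Burnside} treated $P(N; N, w)$, Stevens \cite{Stevens} solved the single coverage problem, and $P(2; N, w)$ appears in Parzen \cite{Parzen}. Naus \cite{Naus} handled the line when $k$ exceeds half of the sample, and van Elteren and Gerrits \cite{vEG} computed $P(3; N, w)$ for small $N$. For general parameters, Huntington and Naus \cite{HN} gave large sums of Karlin--McGregor determinants \cite{KM}. There are also recursive algorithms \cite{HL, LL} and, for related circular constraints, formulae based on lattice point counts \cite{Park}. The mean of $\tau_k$ has been studied through bounds and approximations \cite{SC}.

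The closest earlier work is that of Yuan \cite{Yuan}. He solved a Riccati equation to obtain elementary generating functions for $P(3; N, w)$, $P_c(3; N, w)$, and $P_c(N-1; N, w)$. From these he extracted formulae, valid for all $N$ and $w$, that are single sums of terms such as
\[
(Nw-3)\binom{N}{3p-N}(1-pw)^{3p-N-1}\big(1-(N-p)w\big)^{2N-3p-1}.
\]
This raises the question of whether larger clusters and higher coverage have formulae of the same kind, perhaps coming from differential equations of higher order.

In this paper, we show that they do not. Fix $k \ge 4$, and take any of the three families $P(k; N, w)$, $P_c(k; N, w)$, and $P_c(N+2-k; N, w)$.
\begin{enumerate}
\item There is no single-sum formula (Theorem \ref{thm:sum}). By this we mean a formula for all $0<w<1$ with $O(N)$ terms, each a rational function of $w$ with boundedly many distinct zeros and poles, restricted to an interval. The coefficients, exponents, and intervals may depend on $N$ in any way.
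\item The generating function \eqref{eq:G} satisfies no algebraic partial differential equation (Theorem \ref{thm:pde}). This remains true if the generating functions for the other values of $k \ge 3$, and their derivatives, are allowed in the coefficients.
\item The mean of $\tau_k$, as a function of the intensity, satisfies no algebraic differential equation. Neither does the Laplace transform of $\tau_k$ at any fixed intensity (Theorem \ref{thm:wait}).
\end{enumerate}
These statements concern fixed $k$. They do not exclude multiple sums, fast algorithms, or simple formulae in restricted ranges such as that of \cite{Naus}.

The proofs start from multiple sums obtained by standard lattice path methods. On the line we use the cylindric determinants of Gessel and Krattenthaler \cite{GK}. On the circle we use a determinant on a torus, as in the work of Kasteleyn \cite{Kasteleyn} and Johnston \cite{Johnston}. The first result exploits the fact that a short sum of powers satisfies a small linear differential equation, an idea from algebraic complexity \cite{KKPS}. The other two adapt the linearization argument that Ostrowski \cite{Ostrowski} used for Dirichlet series. His criterion does not apply directly, since all exponents in our Laplace transforms are rational. The main new step is a rearrangement of the generating function that exposes hypergeometric functions whose exponential frequencies are $(k-2)$-th roots of rational numbers. Such roots span a finite-dimensional space over $\Q$ only when $k = 3$.

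Section 2 derives the multiple sums and sorts their terms by breakpoint. Section 3 finds a scaling limit for the jump of the distribution at a breakpoint. Section 4 passes to the Laplace transform and rearranges it, and Section 5 isolates the frequencies attached to a set of primes. Section 6 states and proves the three theorems.

\section{Geometric Modeling and Lattice Path Expansions}

Throughout, $m = k-1 \ge 2$ and $n = m-1$. We rescale so that the window has length $1$, and we label the three models by $\star \in \{0, +, -\}$. Put $\eps = -1$ for the model $-$, put $\eps = 1$ for the other two, and let $\kappa = m + \eps$.

For $N \ge 1$ and $L > 0$, let $Z_N^0(L)$ be the Lebesgue measure of the set
\[
\{0 \le X_1 \le \dots \le X_N \le L-1 : X_{i+m} - X_i \ge 1 \text{ for } 1 \le i \le N-m\}.
\]
For the circular models, place $N$ uniform points on a circle of length $L$, and lift them to an increasing sequence with $X_{i+N} = X_i + L$. Define
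\[
Z_N^{\pm}(L) = \frac{L^{N-1}}{N!}\, \mathbb{P}\big(\eps(X_{i+m} - X_i - 1) \ge 0 \text{ for all } i\big).
\]
For $N > m$ and $0<w<1$, we then have
\begin{equation}\label{eq:dict}
\begin{aligned}
1 - P(m+1; N, w) &= N!\, w^N Z_N^0(1 + 1/w),\\
1 - P_c(m+1; N, w) &= N!\, w^{N-1} Z_N^+(1/w),\\
1 - P_c(N+1-m; N, w) &= N!\, (1-w)^{N-1} Z_N^-\big(1/(1-w)\big).
\end{aligned}
\end{equation}
The generating functions are
\begin{equation}\label{eq:G}
G_m^\star(\lambda, s) = \sum_{N \ge 1} \lambda^N \int_0^\infty e^{-sL} Z_N^\star(L)\, dL, \qquad |\lambda| < \operatorname{Re} s.
\end{equation}
For $m = 2$ they are elementary. They are obtained from the series in \cite[Section 4]{Yuan} by replacing $(t, s)$ with $(-\eps\lambda e^{-s/2}/s,\ s/2)$, up to an elementary factor and the term $N=1$.

For integers $r_j \ge 1$ and $b_j$, set
\begin{equation}\label{eq:nu}
\nu_j = \eps(\kappa b_j - r_j N), \qquad y_j = \eps(r_j L - b_j), \qquad A = \eps(\kappa L - N),
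\end{equation}
so that $\nu_j + \kappa y_j = r_j A$. We write $\Delta$ for the Vandermonde polynomial, and we put $1/\nu! = 0$ for $\nu < 0$.

\begin{lemma}\label{lem:exp}
For $N \ge 1$ and irrational $L > 0$,
\begin{align}
Z_N^0(L) &= \frac{(-1)^{nN + \binom{m}{2}}}{m!} \sum \Delta(\partial_{y_1}, \dots, \partial_{y_m})^2 \prod_{j=1}^m \frac{y_j^{\nu_j + n}}{(\nu_j + n)!}, \label{eq:line}\\
Z_N^\pm(L) &= (-1)^{nN+m} \sum_{\ell=1}^m \frac{(-1)^\ell A^{\ell-1}}{\ell!} \sum \prod_{j=1}^\ell \frac{y_j^{\nu_j - 1}}{\nu_j!}. \label{eq:circle}
\end{align}
The unlabeled sums run over the sequences $(r_j, b_j)_{j=1}^{\ell}$ with $\sum r_j = m$, $\sum b_j = N$, and all $y_j > 0$. In \eqref{eq:line} we take $\ell = m$, so that all $r_j = 1$.
\end{lemma}

\begin{proof}
Let $V$ be a large integer and $L' = \lfloor VL \rfloor$. We count strictly increasing integer sequences with $\eps(X_{i+m} - X_i - V) \ge 0$, and then let $V \to \infty$. Put
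\begin{equation}\label{eq:Y}
Y(a, j) = X_{a + \eps m j} - \eps j V.
\end{equation}
For $a \in \Z$, let $\pi_a$ be the lattice path with an east step starting at $(j-a, Y(a,j))$ for each $j$ at which \eqref{eq:Y} is defined, these steps being joined by vertical segments. The spacing constraints say that each $\pi_a$ moves only north and east. The inequalities $X_i < X_{i+1}$ say that $\pi_{a+1}$ lies strictly above $\pi_a$ on every vertical line that they both meet.

\emph{The line.} Here $0 \le X_1 < \dots < X_N \le L' - V$, and $\pi_{a+m} = \pi_a + (-\kappa, V)$. To encode the two outer bounds, we let $\pi_a$ start at $(-a, 0)$ for $1 \le a \le m$. We let it end at $(\kappa b - N - j,\ L' - bV)$, where $a = N + j - mb$ and $1 \le j \le m$. Both the starting points and the endpoints move weakly northwest as $a$ increases through $\Z$.

Consider $m$ disjoint paths joining these points on the cylinder $\Z^2/\Z(-\kappa, V)$. By planarity, their lifts join the $a$-th starting point to the $(a+g)$-th endpoint for a fixed integer $g$, and they keep their order on each vertical line. The family has $N - g\kappa$ east steps. The families with $N$ east steps therefore correspond exactly to our sequences. They induce the permutation $a \mapsto a - N \pmod m$, whose sign is $(-1)^{nN}$.

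The cylinder is an acyclic directed graph. By the Lindstr\"om--Gessel--Viennot lemma \cite{Lindstrom, GV}, the determinant of the generating functions of single paths is the signed generating function of disjoint families. Extract the terms with $N$ east steps and divide by $V^N$. In the limit we obtain
\[
Z_N^0(L) = (-1)^{nN} \sum \det\left[\frac{y_i^{\nu_i + i - j}}{(\nu_i + i - j)!}\right]_{i,j=1}^m.
\]
The $(i,j)$ entry is the derivative of order $(m-i) + (j-1)$ of $y_i^{\nu_i+n}/(\nu_i+n)!$. Averaging over permutations of $(b_1, \dots, b_m)$ gives \eqref{eq:line}.

\emph{The circle.} Both sides of \eqref{eq:circle} vanish when $\eps(mL - N) < 0$, so assume that $\eps(mL-N) > 0$. Then $A > 0$. The vectors
\[
\gamma(r,b) = \eps(\kappa b - rN,\ rL' - bV), \qquad (r,b) \in \Z^2,
\]
form a lattice $\Lambda \subset \Z^2$ of index $A' = \eps(\kappa L' - NV)$. On the torus $\Z^2/\Lambda$, give east edges the weight $\xi$ and north edges the weight $\eta$, and let $\mathsf{K}$ be the adjacency matrix. Expanding both sides of $\det(I - \mathsf{K}) = \exp(-\sum_{j \ge 1} \operatorname{tr} \mathsf{K}^j/j)$ gives
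\begin{equation}\label{eq:torus}
\sum_{\mathcal{F}} (-1)^{|\mathcal{F}|} \operatorname{wt}(\mathcal{F}) = \exp\Bigg(-A' \sum_{\substack{0 \ne (\nu, y) \in \Lambda\\ \nu, y \ge 0}} \frac{1}{\nu+y}\binom{\nu+y}{\nu} \xi^\nu \eta^y\Bigg),
\end{equation}
where $\mathcal{F}$ runs over the families of vertex-disjoint directed cycles.

We extract the monomial with exponent $\gamma(m, N)$, whose first coordinate is $N$. Disjoint directed cycles on the torus all have the same primitive displacement in $\Lambda$. A contributing family thus has $\gcd(m,N) \equiv nN + m \pmod 2$ cycles.

Suppose that such a family uses the east edge at the origin. Label its lifts $\pi_a$ from southeast to northwest, with that edge on $\pi_0$. Translation by $\gamma(r,b)$ shifts the labels by the intersection number $\det(\gamma(m,N), \gamma(r,b))/A' = \eps(rN - mb)$. Hence the heights of the east steps satisfy
\[
Y\big(a + \eps(rN - mb),\ j + b\big) = Y(a,j) + \eps(rL' - bV).
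\]
This is equivalent to \eqref{eq:Y} with $X_a = Y(a,0)$ and $X_{a+N} = X_a + L'$. These families are therefore in bijection with the admissible periodic sequences having $X_0 = 0$, of which there are $(N Z_N^\pm(L) + o(1))V^{N-1}$. By translation invariance, the number of all contributing families is $A'/N$ times this number.

On the right of \eqref{eq:torus}, each vector $(\nu, y) = \gamma(r,b)$ satisfies $V\nu + \kappa y = rA'$, so $r \ge 1$. The coefficient in the exponent that belongs to $(r_j, b_j)$ is asymptotic to $-V^{\nu_j} A y_j^{\nu_j-1}/\nu_j!$. Expanding the exponential and dividing by $AV^N$ gives \eqref{eq:circle}.
\end{proof}

For $m = 2$ and $\eps = 1$, the lemma reduces to formulae (6.5) and (6.6) of \cite{Yuan}.

For each $N$ there are finitely many nonzero summands. Each is a polynomial in $L$ on its support. Indeed, if $\nu_j = 0$ in \eqref{eq:circle}, then $y_j = r_jA/\kappa$, and this happens for at most $\ell - 1$ indices. The support is the half-line $u > 0$, where $u = \eps(L - \beta)$. Here the \emph{breakpoint} $\beta$ is $\max_j b_j/r_j$ if $\eps = 1$, and $\min_j b_j/r_j$ if $\eps = -1$. Only summands with $\beta > 0$ occur.

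Let $d_j \ge 0$ be the value of $y_j$ at $u = 0$, so that $\min_j d_j = 0$. We call $(r_j, d_j)_{j=1}^\ell$ the \emph{shape} of the summand. With $\delta = \sum d_j$ and $B = \beta + \delta$, equation \eqref{eq:nu} becomes
\begin{equation}\label{eq:shape}
N = m\beta - \eps\delta, \qquad y_j = d_j + r_j u, \qquad \nu_j = r_j B - \kappa d_j, \qquad A = B + \kappa u.
\end{equation}

\section{Jump Polynomials and Their Scaling Limit}

In this section $m \ge 3$. We call a nonzero rational function a \emph{$K$-term} if it has at most $K$ distinct zeros and poles in total on the Riemann sphere.

Let $\beta$ be a positive integer with $\delta = \eps(m\beta - N) > 0$, and let $J$ be the sum of the polynomials of all summands with breakpoint $\beta$. Up to sign, $J$ is the difference between the polynomials that represent $Z_N^\star$ on the two sides of $\beta$. The sum runs over the shapes in which the $d_j$ are nonnegative integers with minimum $0$ and sum $\delta$. We regard $J$ as a function of $v = u/\delta$, and we put
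\begin{equation}\label{eq:rho}
\omega = \frac{B}{\delta}, \qquad z_0 = \frac{\omega}{v}, \qquad z_1 = \frac{\omega - \kappa}{v+1}, \qquad \rho = \left(\frac{z_0}{z_1}\right)^{\kappa} e^{z_0 - z_1}.
\end{equation}

\begin{lemma}\label{lem:limit}
There are a constant $\omega_0$ and a disc $D$ centered at $-1/2$ with the following property. If $\delta \to \infty$ with $\omega_0 \le \omega \le 2\omega_0$, then, uniformly for $v \in D$,
\begin{equation}\label{eq:limit}
\frac{J - T_0}{T_1} = \frac{1 - \rho^q}{(1-\rho)^q} + o(1).
\end{equation}
Here $T_1$ is a $4$-term and $T_0$ is a $4$-term or zero, both depending on $\beta$ and $\delta$. The exponent is $q = n$ on the line and $q = 2$ on the circle.
\end{lemma}

\begin{proof}
\emph{The dominant shapes.} Define
\[
f(r,d) = \frac{(d + ru)^{rB - \kappa d}}{(rB - \kappa d)!}, \quad g(a) = \max\left(|v + a|, \tfrac14\right), \quad \phi(a) = (\omega - \kappa a)\log\frac{e\,g(a)}{\omega - \kappa a}.
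\]
Take $\omega_0 \ge 2\kappa$, so that every $\nu_j$ is of order $\delta$. By Stirling's formula, the modulus of a summand is at most $\delta^{O(1)}\exp(\delta\sum_j r_j\phi(a_j))$, where $a_j = d_j/(r_j\delta) \in [0,1]$.

At $v = -1/2$, the function $\log g$ lies below its chord on $[0,1]$ by at least $\min(a, 1-a)$. This gap divided by $\min(a,1-a)$ is continuous in $(v,a)$, including at $a = 0$ and $a = 1$. Hence the gap is at least $\frac12\min(a,1-a)$ on a disc $D$ of radius at most $1/8$.

The difference $\phi - \omega\log g$ is the sum of a Lipschitz function and a function with bounded second derivative, with bounds independent of $\omega \ge 2\kappa$. It therefore differs from its chord by $O(\min(a,1-a))$. For large $\omega_0$ we obtain
\[
\phi(a) \le (1-a)\phi(0) + a\phi(1) - \min(a, 1-a).
\]
Since $\sum r_j = m$ and $\sum r_ja_j = 1$, each summand is bounded by
\[
\delta^{O(1)}\, \big|f(1,0)^n f(1,\delta)\big|\, \exp\Big(-\sum_j \min(d_j,\ r_j\delta - d_j)\Big).
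\]

There are $\delta^{O(1)}$ summands, and the function $T_1$ chosen below has modulus at least $\delta^{-O(1)}|f(1,0)^nf(1,\delta)|$. We may thus discard the shapes for which the last sum exceeds $\log^2\delta$. Each remaining shape has one \emph{far} index, with $(r_j, d_j) = (1, \delta - i)$ and $2i \le \log^2\delta$. Its other indices are \emph{near}, and their $d_j$ sum to $i$. For $d, i \le \log^2\delta$ we have, uniformly,
\[
f(r,d) \sim f(r,0)\,(z_0^\kappa e^{z_0})^d, \qquad f(1, \delta - i) \sim f(1,\delta)\,(z_1^\kappa e^{z_1})^{-i}.
\]
On $D$ we have $\operatorname{Re} z_0 \le -\omega$, $\operatorname{Re} z_1 > 0$, and $|z_0/z_1| \le 4$. Increasing $\omega_0$, we may assume that $|\rho| \le 1/2$.

\emph{The circle.} Since $f(r,0) \sim (eu/B)^{rB}/\sqrt{2\pi rB}$, a remaining summand of \eqref{eq:circle} is asymptotic to
\[
\frac{(-1)^{nN+m+\ell}}{\ell!} \left(\frac{eu}{B}\right)^{nB} \frac{f(1,\delta)}{u + \delta} \left(\frac{A}{u\sqrt{2\pi B}}\right)^{\ell - 1} \rho^{\,i} \prod_{j \text{ near}} r_j^{-3/2}.
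\]
If $\ell = 2$, the near index has $d_j = 0$. There are two such summands, and they are equal; let $T_0$ be their sum. Summands with $\ell = 3$ exist because $n \ge 2$, and their constant factors all have the same sign. The two near values of $d_j$ have minimum $0$, so the sum of $\rho^i$ over them is $(1-\rho^2)/(1-\rho)^2 + o(1)$. The summands with $\ell \ge 4$ are smaller by a factor $O(B^{-1/2})$. This proves \eqref{eq:limit}, where $T_0$ and $T_1$ are constants times products of powers of $u$, $u + \delta$, and $A$.

\emph{The line.} Apart from a common constant, a summand of \eqref{eq:line} equals
\begin{equation}\label{eq:two}
\prod_{j} \frac{y_j^{\nu_j+n}}{(\nu_j+n)!} \ \cdot\ \Delta(\partial_{t_1}, \dots, \partial_{t_m})^2 \prod_j \Big(1 + \frac{t_j}{y_j}\Big)^{\nu_j + n}\bigg|_{t=0}.
\end{equation}
The first product is asymptotic to $\rho^i$ times its value at $i = 0$. For the far index, $(1 + t/y_j)^{\nu_j+n} = e^{z_1t} + o(1)$. For a near index, $(\nu_j+n)/y_j = z_0 + O(\delta^{-1}\log^2\delta)$, and so
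\[
(1 + t/y_j)^{\nu_j+n} = e^{z_0t}E_j(t/\sqrt{\delta}), \qquad E_j(\tau) = e^{-\omega\tau^2/(2v^2)} + o(1).
\]
These estimates are locally uniform in the complex variables $t$ and $\tau$, so they may be differentiated. The second factor in \eqref{eq:two} is therefore asymptotic to
\[
(z_0 - z_1)^{2n} \left(-\frac{\omega}{\delta v^2}\right)^{\binom{n}{2}} \mathbb{E}\big[\Delta(\xi_1, \dots, \xi_n)^2\big],
\]
where the $\xi_j$ are independent standard normal variables. This quantity is nonzero and does not depend on the shape. The sum of $\rho^i$ over the $n$ near values of $d_j$ with minimum $0$ is $(1-\rho^n)/(1-\rho)^n + o(1)$. Since $z_0 - z_1 = \delta A/(u(u+\delta))$, we obtain \eqref{eq:limit} with $T_0 = 0$ and with $T_1$ of the same form as before.
\end{proof}

\begin{lemma}\label{lem:jump}
Fix $K$ and $t$. If $\delta$ is large enough and $\omega_0 \le \omega \le 2\omega_0$, then $J$ is not a sum of $t$ or fewer $K$-terms.
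\end{lemma}

\begin{proof}
Suppose otherwise along a sequence with $\delta \to \infty$, and pass to a subsequence on which $\omega$ converges. Then $R = (J - T_0)/T_1$ is a sum $R_1 + \dots + R_{t'}$ of at most $t+1$ functions that are $(K+8)$-terms.

Let $S$ be the monic polynomial with a simple root at each finite zero or pole of any $R_i$. For $0 \le j \le t'$, the functions $S^jR_i^{(j)}/R_i$ are polynomials of bounded degree. They form a matrix with $t'+1$ rows and $t'$ columns. By Cramer's rule, the rows satisfy a nontrivial linear relation with polynomial coefficients of bounded degree. Thus $R$ satisfies a nonzero linear differential equation of bounded order, with polynomial coefficients of bounded degree.

Normalize the vector of all coefficients to have length one, and pass to a convergent subsequence. By Lemma \ref{lem:limit}, the function $(1-\rho^q)/(1-\rho)^q$ satisfies a nonzero linear differential equation with polynomial coefficients on $D$. By continuation, it does so on $\C \setminus \{0,-1\}$. Its poles are then zeros of the leading coefficient, so there are finitely many of them.

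However, $\rho$ has an essential singularity at $v = 0$ and has no zeros nearby. By Picard's theorem it takes the value $1$ infinitely often. Each such point is a pole because $q \ge 2$, which is a contradiction.
\end{proof}

\section{Laplace Transform and Hypergeometric Coefficients}

We again allow any $m \ge 2$. Let $M$ be a multiple of $m!$, so that all $\beta$ and $d_j$ lie in $M^{-1}\Z$. Introduce
\begin{equation}\label{eq:x}
x = \frac{\lambda^m e^{-s}}{s}, \qquad \vartheta = x\frac{\partial}{\partial x}.
\end{equation}
Let $T(u)$ be the polynomial of a summand. Integration by parts and \eqref{eq:shape} show that its breakpoint contributes
\begin{equation}\label{eq:contr}
\lambda^N e^{-s\beta}\sum_{i \ge 0} T^{(i)}(0)\Big(\frac{\eps}{s}\Big)^{i+1} = \lambda^{-\eps\delta}x^\beta s^\beta \sum_{i \ge 0} T^{(i)}(0)\Big(\frac{\eps}{s}\Big)^{i+1}
\end{equation}
to $G_m^\star$. When $\eps = -1$, there are also boundary terms at $L = 0$. Since $Z_N^-(L) = L^{N-1}/N!$ for $L < 1/m$, they add up to $\sum_{N \ge 1} (\lambda/s)^N/N$.

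We now treat $\lambda$, $x$, and $s$ as independent formal variables and collect the powers of $1/s$. The \emph{order} of a series is the least exponent of $1/s$ that occurs in it.

To describe the coefficients, let $\mathcal{M}_{n,c}$, for $c \in \C^*$, be the span of all Laurent series $h \in \C((x))$ that solve an equation of the form
\begin{equation}\label{eq:hyp}
(\vartheta + \alpha_1)\cdots(\vartheta + \alpha_n)h = c\,x\,h, \qquad \alpha_1, \dots, \alpha_n \in \Q.
\end{equation}
These series converge for all $x \ne 0$. The space $\mathcal{M}_{n,c}$ is closed under $\vartheta$, because $(\vartheta + \alpha_1)h$ solves \eqref{eq:hyp} with $\alpha_1 - 1$ in place of $\alpha_1$.

Call a shape \emph{simple} if exactly one $d_j$ vanishes and that index has $r_j = 1$. For a simple shape, $\beta$ and all $d_j$ are integers. We define its \emph{parameter} to be
\begin{equation}\label{eq:c}
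c = \eps\prod_{d_j > 0}(d_j/r_j)^{r_j} \in \Q^*.
\end{equation}
Finally, put $\iota = n$ on the line and $\iota = 1$ on the circle.

\begin{lemma}\label{lem:regrade}
There is a formal identity
\begin{equation}\label{eq:regrade}
G_m^\star = G_{\mathrm{pol}} + \sum_{\sigma \text{ simple}} \lambda^{-\eps\delta(\sigma)} \sum_{i \ge 0} s^{-(\delta(\sigma) - \iota + 1 + i)}\, h_{\sigma,i}(x), \qquad h_{\sigma,i} \in \mathcal{M}_{n,c(\sigma)},
\end{equation}
where $G_{\mathrm{pol}}$ is a Laurent series in $s^{-1/M}$ whose coefficients are Laurent polynomials in $\lambda^{1/M}$ and $x^{1/M}$. On the line, all exponents are integers, and the exponents of $\lambda$ are nonpositive.

Let $\Pi = \{p_1, \dots, p_n\}$ be a set of $n$ positive integers. Let $h_\Pi$ be the sum of $h_{\sigma,0}$ over the $m!$ shapes in which $(d_j)$ is a permutation of $(0, p_1, \dots, p_n)$. Then
\begin{equation}\label{eq:growth}
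\lim_{\beta \to \infty} \big|\beta!^{\,n}\,[x^\beta]h_\Pi\big|^{1/\beta} = p_1\cdots p_n.
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $\Delta^2$ in \eqref{eq:line} has degree $2n$ in each variable. In all three models, a summand whose shape is not simple therefore vanishes at $u = 0$ to order at least $2B - 2m$. Its contribution \eqref{eq:contr} has order at least $\beta + 2\delta - 2m$. Only finitely many such summands affect a given power of $1/s$. We put them into $G_{\mathrm{pol}}$, together with the boundary terms at $L = 0$.

Now fix a simple shape. The sign $(-1)^{nN} = (-1)^{n\delta}$ does not depend on $\beta$, and $T$ vanishes at $0$ to order at least $B - \iota$. For each $i \ge 0$ and all large $\beta$, Leibniz's rule gives
\begin{equation}\label{eq:leib}
T^{(B - \iota + i)}(0) = \psi_i(\beta) \prod_{d_j > 0} \frac{d_j^{\,r_j\beta}}{(r_j\beta + a_j)!},
\end{equation}
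with a polynomial $\psi_i$ and integers $a_j$ that do not depend on $\beta$. On the circle, differentiating $u^{B-1}/B!$ produces the factor $B^{-1}\binom{B-1+i}{i}$. This is a polynomial in $B$ for $i \ge 1$. For $i = 0$, the denominator cancels against $A^{\ell-1}|_{u=0} = B^{\ell-1}$, since $\ell \ge 2$.

Comparison of consecutive coefficients shows that
\[
h(x) = \sum_{\beta \in \Z} (\eps x)^\beta \prod_{d_j > 0} \frac{d_j^{\,r_j\beta}}{(r_j\beta + a_j)!}
\]
solves \eqref{eq:hyp} with $c$ as in \eqref{eq:c}. The $n$ numbers $\alpha$ are $(a_j - l)/r_j$, for $d_j > 0$ and $0 \le l < r_j$. By \eqref{eq:contr} and \eqref{eq:leib}, we may take $h_{\sigma,i} = \pm\psi_i(\vartheta)h$. The discrepancy from the finitely many small values of $\beta$ goes into $G_{\mathrm{pol}}$. Only finitely many shapes have $\delta$ below a given bound, so \eqref{eq:regrade} follows. The statement about the line is immediate from \eqref{eq:contr}.

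For $h_\Pi$, the $m!$ shapes give equal summands. On the circle, for large $\beta$,
\[
[x^\beta]h_\Pi = \pm B^{m-2}\prod_{j=1}^n \frac{p_j^{\nu_j-1}}{\nu_j!}, \qquad \nu_j = B - \kappa p_j.
\]
On the line, the lowest power of $u$ arises when $2n$ derivatives fall on the index with $d_j = 0$. Hence
\[
[x^\beta]h_\Pi = \pm\Delta(\partial_{p_1}, \dots, \partial_{p_n})^2 \prod_{j=1}^n \frac{p_j^{\nu_j+n}}{(\nu_j+n)!} \sim \pm\beta^{n(n-1)}\Delta\Big(\frac{1}{p_1}, \dots, \frac{1}{p_n}\Big)^2 \prod_{j=1}^n \frac{p_j^{\nu_j+n}}{(\nu_j+n)!},
\]
where the derivatives are taken with the exponents held fixed. The Vandermonde factor is nonzero because the $p_j$ are distinct. Both expressions give \eqref{eq:growth}.
\end{proof}

\section{Prime Parameters and Separation of Frequencies}

Fix $m \ge 3$, a model $G = G_m^\star$, and finitely many other indices $m' \ge 2$ with $m' \ne m$. Let $M$ be the factorial of the largest index involved, and put
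\[
\mathcal{K} = \C[\lambda^{\pm 1/M}]((x^{1/M})), \qquad \mathcal{R} = \mathcal{K}((s^{-1/M})).
\]
By Lemma \ref{lem:regrade}, the integral domain $\mathcal{R}$ contains $G$. It also contains each $G_{m'}^{\star'}$, whose variable \eqref{eq:x} is $\lambda^{m'-m}x$.

Let $H > 2m$, and let $\Pi$ be a set of $n$ primes in $[H, 2H]$. Write $v_p$ for the $p$-adic valuation. We call $c \in \Q^*$ \emph{marked} if, for every $p \in \Pi$, the integer $v_p(c)$ is not divisible by $n$. The number $\eps\prod_{p \in \Pi} p$ is marked because $n \ge 2$.

Let $\mathcal{A}_\Pi$ be the $\C$-subalgebra of $\mathcal{K}$ generated by the following elements:
\begin{itemize}
\item $\lambda^{\pm 1/M}$ and $x^{\pm 1/M}$;
\item the series $h(x)$ with $h \in \mathcal{M}_{n,c}$ and $c \in \Q^*$ not marked;
\item the series $h(\lambda^{m'-m}x)$ with $h \in \mathcal{M}_{m'-1,c}$, for the chosen $m'$ and all $c \in \Q^*$.
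\end{itemize}
This algebra is closed under $\vartheta$ and $\lambda\partial_\lambda$.

\begin{lemma}\label{lem:sep}
Let $c$ be marked. If $a_0 = \sum_{i \ge 1} a_ih_i$ is a finite sum with $a_0, a_i \in \mathcal{A}_\Pi$ and $h_i \in \mathcal{M}_{n,c}$, then $a_0 = 0$.
\end{lemma}

\begin{proof}
Let $\Gamma \subset \C$ be the additive group generated by all $n$-th roots of unmarked nonzero rationals. We first show that $\Gamma$ contains no $n$-th root of a marked number.

Let $\mathbb{F}$ be the field generated by all $n$-th roots of rationals. For $p \in \Pi$, let $\mathbb{F}^{(p)}$ be the subfield generated by the $n$-th roots of the rationals with $v_p = 0$. Since $p \nmid n$, the prime $p$ is unramified in every number field inside $\mathbb{F}^{(p)}$. By Eisenstein's criterion, $z^n - p$ is irreducible over $\mathbb{F}^{(p)}$. Thus $\mathbb{F} = \mathbb{F}^{(p)}(p^{1/n})$ has an automorphism $\chi_p$ that fixes $\mathbb{F}^{(p)}$ and multiplies $p^{1/n}$ by $\zeta = e^{2\pi i/n}$. The additive map $\prod_{p \in \Pi}(\chi_p - 1)$ multiplies an $n$-th root of $c'$ by $\prod_{p \in \Pi}(\zeta^{v_p(c')} - 1)$. It therefore annihilates $\Gamma$, but it annihilates no $n$-th root of a marked number.

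All series in the lemma converge for $\lambda, x > 0$, so it suffices to prove $a_0 = 0$ for each fixed $\lambda > 0$. The hypothesis is then a polynomial identity over $\C[x^{\pm 1/M}]$ among solutions of finitely many equations \eqref{eq:hyp}, of various orders $n'$ and parameters $c'$. Such an equation has the $n'$ independent formal solutions
\begin{equation}\label{eq:formal}
e^{n'\gamma x^{1/n'}}\, x^{\eta}\big(1 + O(x^{-1/n'})\big), \qquad \gamma^{n'} = c', \qquad \eta = -\frac{1}{n'}\Big(\sum_j \alpha_j + \frac{n'-1}{2}\Big),
\end{equation}
where substitution determines the series in $x^{-1/n'}$ recursively.

These solutions lie in the differential domain $\mathcal{U} = \bigoplus_Q \mathcal{P}e^Q$. Here $\mathcal{P}$ is the field of formal Puiseux series in $1/x$, and $Q$ runs over the $\C$-span of the powers $x^{1/j}$, $j \ge 1$. The fraction field of $\mathcal{U}$ has field of constants $\C$ \cite[Section 3.2]{vdPS}.

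We use the uniqueness of Picard--Vessiot fields \cite[Propositions 1.20 and 1.22]{vdPS}. It states that two differential field extensions of $\C(x^{1/M})$ with constants $\C$, each generated by a fundamental system of solutions of the same linear system, are isomorphic over $\C(x^{1/M})$. Apply it to the direct sum of our equations, with the holomorphic solutions near $x = 1$ on one side and the solutions \eqref{eq:formal} on the other. The isomorphism sends each solution to a $\C$-linear combination of the formal solutions of the same equation.

Grade $\mathcal{U}$ by the coefficient of $nx^{1/n}$ in $Q$, which we call the \emph{frequency}. The image of $a_0$ has all its frequencies in $\Gamma$. The image of $\sum a_ih_i$ has all its frequencies in the cosets $\gamma + \Gamma$ with $\gamma^n = c$, and these are disjoint from $\Gamma$. Both images therefore vanish, and so $a_0 = 0$.
\end{proof}

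We now split \eqref{eq:regrade} as $G = G' + G''$, where $G''$ collects the simple shapes whose parameter is marked. From here on, $\delta$ denotes $\sum_{p \in \Pi} p$, so that $nH \le \delta \le 2nH$.

In a marked shape, every $p \in \Pi$ divides a nonzero $d_j$, because $p$ exceeds all the $r_j$. If two of these primes divide the same $d_j$, then $d_j \ge H^2 > \delta$. Otherwise the shape has $n$ nonzero entries, which are multiples of different primes of $\Pi$. In either case $\sum d_j > \delta$, unless $(d_j)$ is a permutation of $0$ and the elements of $\Pi$. Consequently,
\begin{equation}\label{eq:split}
G' \in \mathcal{A}_\Pi((s^{-1/M})), \qquad G'' = \lambda^{-\eps\delta}s^{-\mu}h_\Pi(x) + (\text{terms of higher order}),
\end{equation}
where $\mu = \delta - \iota + 1$.

\section{Non-Existence of Single Sums and Differential Equations}

We can now prove the three results. The first concerns the distribution functions themselves. For $k = 3$, the formulae of \cite{Yuan} have the form \eqref{eq:formula} with $K = 4$ and $t = O(N)$.

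\begin{theorem}\label{thm:sum}
Fix $k \ge 4$ and $K \ge 2$. Let $P_N(w)$ be one of $P(k; N, w)$, $P_c(k; N, w)$, and $P_c(N+2-k; N, w)$. Let $t(N)$ be the least $t$ for which
\begin{equation}\label{eq:formula}
P_N(w) = \sum_{i=1}^t R_i(w)\,\mathbf{1}_{I_i}(w) \qquad \text{for almost all } w \in (0,1),
\end{equation}
with $K$-terms $R_i$ and intervals $I_i$. Then $t(N)/N \to \infty$ as $N \to \infty$.
\end{theorem}

\begin{proof}
Suppose that $t(N) \le CN$ for infinitely many $N$. By \eqref{eq:shape} and \eqref{eq:rho}, we have $\omega = (N/\delta + \kappa)/m$. As $\beta$ runs over the integers, $\delta = \eps(m\beta - N)$ runs over a residue class modulo $m$. For large $N$, there are thus at least $C'N$ integers $\beta$ with $\omega_0 \le \omega \le 2\omega_0$, where $C' > 0$. For all of them, $\delta$ is of order $N$.

These integers correspond under \eqref{eq:dict} to distinct points of $(0,1)$. One of those points is an endpoint of at most $2C/C'$ of the intervals $I_i$. The jump polynomial of $P_N$ there is a signed sum of the corresponding $R_i$. In \eqref{eq:dict}, the change of variable is a M\"obius transformation, and the normalizing factor is a $2$-term. Hence $J$ is a sum of at most $2C/C'$ functions that are $(K+2)$-terms. For large $N$, this contradicts Lemma \ref{lem:jump}.
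\end{proof}

\begin{theorem}\label{thm:pde}
Let $m = k-1 \ge 3$ and $\star \in \{0,+,-\}$. Let $\mathcal{C}$ be the $\C$-algebra generated by $\lambda$, $s$, and the functions $G_{m'}^{0}$, $G_{m'}^{+}$, $G_{m'}^{-}$ with $m' \ge 2$ and $m' \ne m$, together with all their partial derivatives. Then $G_m^\star$ and its partial derivatives of all orders are algebraically independent over $\mathcal{C}$.
\end{theorem}

\begin{proof}
Write $G = G_m^\star$. A relation involves only finitely many indices $m'$, which we use to define $\mathcal{R}$ and $\mathcal{A}_\Pi$. We restrict $\mathcal{C}$ to these indices.

Each generating function is a power series in $\lambda$ whose coefficients are polynomials in $1/s$ and $e^{-s/M}$. The functions $s$ and $e^{-s/M}$ are algebraically independent. A polynomial expression in the series and their derivatives thus vanishes as a function exactly when it vanishes formally. The substitution \eqref{eq:x} relabels the monomials injectively and respects products, so we may work in $\mathcal{R}$. By Lemma \ref{lem:regrade}, we have $\mathcal{C} \subset \mathcal{A}_\Pi((s^{-1/M}))$ for every $\Pi$.

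In place of the two partial derivatives in the original variables $(\lambda, s)$, we use the commuting derivations
\[
\Theta_1 = -\frac{\partial}{\partial s}, \qquad \Theta_2 = \lambda\frac{\partial}{\partial\lambda} + m\frac{\partial}{\partial s}.
\]
For $a \in \mathcal{K}$, with $\partial_\lambda$ taken at fixed $x$, they act by
\begin{equation}\label{eq:theta}
\begin{aligned}
\Theta_1(s^{-j}a) &= s^{-j}\,\vartheta a + s^{-j-1}(\vartheta + j)a,\\
\Theta_2(s^{-j}a) &= s^{-j}\,\lambda\partial_\lambda a - m s^{-j-1}(\vartheta + j)a.
\end{aligned}
\end{equation}
In particular, they never lower the order, and they preserve $\mathcal{A}_\Pi((s^{-1/M}))$.

For a polynomial $F$ over $\mathcal{C}$ in variables $Y_{ij}$, let $F[G]$ be its value at $Y_{ij} = \Theta_1^i\Theta_2^jG$. Suppose that $F[G] = 0$ for some $F \ne 0$, and choose $F$ of least total degree. The derivatives $F_{ij} = \partial F/\partial Y_{ij}$ are not all zero. By minimality, neither are the series $F_{ij}[G]$. Let $\mu_0$ be the least of their orders, and let $a_{ij} \in \mathcal{K}$ be the coefficient of $s^{-\mu_0}$ in $F_{ij}[G]$. These data do not depend on $\Pi$.

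Take $\Pi \subset [H, 2H]$, and split $G$ as in \eqref{eq:split}. Taylor's formula at $G$ gives
\begin{align}
F_{ij}[G'] &= F_{ij}[G] + (\text{order at least } \mu - C), \label{eq:t1}\\
F[G'] &= -\sum_{i,j} F_{ij}[G]\,\Theta_1^i\Theta_2^jG'' + (\text{order at least } 2\mu - C), \label{eq:t2}
\end{align}
where $C$ depends only on $F$ and $G$. The left sides have all their coefficients in $\mathcal{A}_\Pi$.

For large $H$ we have $\mu > C + \mu_0$. Then \eqref{eq:t1} shows that $a_{ij} \in \mathcal{A}_\Pi$. By \eqref{eq:theta}, the coefficient of $s^{-\mu_0-\mu}$ in \eqref{eq:t2} is $-\lambda^{-\eps\delta}\mathcal{L}_\delta h_\Pi$, where
\[
\mathcal{L}_\delta = \sum_{i,j} a_{ij}\,(-\eps\delta)^j\,\vartheta^i.
\]
Hence $\mathcal{L}_\delta h_\Pi \in \mathcal{A}_\Pi$. Every $\vartheta^ih_\Pi$ lies in $\mathcal{M}_{n,c}$ for the marked number $c = \eps\prod_{p \in \Pi} p$, so Lemma \ref{lem:sep} yields
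\begin{equation}\label{eq:kernel}
\mathcal{L}_\delta h_\Pi = 0.
\end{equation}

The operator $\mathcal{L}_\delta$ depends on $\Pi$ only through the sum $\delta$. It is nonzero for large $\delta$, and its degree in $\vartheta$ is at most a fixed number $r$. By Chebyshev's estimate, the number of choices for $\Pi$ is at least a constant times $(H/\log H)^n$, while $\delta$ takes at most $nH+1$ values. Since $n \ge 2$, for large $H$ there are $r+1$ different sets $\Pi$ with the same sum.

These sets have different products. By \eqref{eq:growth}, the corresponding series $h_\Pi \in \C((x))$ are linearly independent over $\C$, so their Wronskian is nonzero. They cannot all satisfy \eqref{eq:kernel}, and this contradiction proves the theorem.
\end{proof}

Being differentially algebraic is transitive in towers of differential fields \cite[Chapter II, Section 8]{Kolchin}. Theorem \ref{thm:pde} therefore also excludes equations with elementary coefficients, and equations written in other elementary coordinates. In particular, for $k \ge 4$ the generating function cannot be obtained by algebraic operations and integrations from a Riccati equation with elementary coefficients, as it was in \cite{Yuan}.

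Our last result concerns functions of one variable. For a Poisson process of intensity $\lambda$ on $[0,\infty)$, put
\[
U_k(\lambda, \theta) = \int_0^\infty e^{-\theta t}\,\mathbb{P}_\lambda(\tau_k > t)\,dt.
\]
Then $\mathbb{E}_\lambda\tau_k = U_k(\lambda, 0)$ and $\mathbb{E}_\lambda e^{-\theta\tau_k} = 1 - \theta U_k(\lambda, \theta)$. Conditioning on the number of points in $[0,t]$ gives
\begin{equation}\label{eq:U}
U_k(\lambda, \theta) = \frac{1}{s} + e^sG_{k-1}^0(\lambda, s), \qquad s = \lambda + \theta.
\end{equation}

\begin{theorem}\label{thm:wait}
Let $k \ge 4$. For each fixed $\theta \ge 0$, the function $\lambda \mapsto U_k(\lambda, \theta)$ satisfies no nontrivial algebraic differential equation with polynomial coefficients on any open subinterval of $(0,\infty)$. The same holds for $\theta \mapsto U_k(\lambda, \theta)$, for each fixed $\lambda > 0$. In particular, it holds for the mean waiting time $\lambda \mapsto \mathbb{E}_\lambda\tau_k$.
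\end{theorem}

\begin{proof}
Let $\lambda(s) = s - \theta$ in the first case, and let $\lambda(s)$ be constant in the second. The functions that satisfy algebraic differential equations form a field containing $s$ and $e^s$. By \eqref{eq:U}, it is enough to treat $f(s) = G_m^0(\lambda(s), s)$.

By independence on disjoint unit intervals, $\mathbb{P}_\lambda(\tau_k > t)$ decays exponentially in $t$, locally uniformly in $\lambda > 0$. Thus \eqref{eq:G} converges absolutely in a complex neighborhood of each point with $s \ge \lambda > 0$, and $f$ is analytic. An equation on one interval therefore holds for all large $s$.

We next pass to formal series. We have $Z_N^0(L) = 0$ for $L < N/m$, and $Z_N^0(L) \le L^N/N!$ for all $L$. For $\operatorname{Re} s \ge 1$, the $N$-th term of \eqref{eq:G} is thus at most $|\lambda|^Ne^{-(\operatorname{Re} s - 1)N/m}$ in modulus. By \eqref{eq:contr}, that term is a finite combination of the functions $e^{-\beta s}$ with integers $\beta \ge N/m$ and rational coefficients.

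It follows that $f$ has an asymptotic expansion $\hat f \in \C(s)[[e^{-s}]]$ as $\operatorname{Re} s \to \infty$ in the strip $|\operatorname{Im} s| \le 1$. By Cauchy's estimate, the expansion may be differentiated. A nonzero rational function is never exponentially small, so any algebraic differential equation for $f$ also holds for $\hat f$.

Put $x = \lambda(s)^me^{-s}/s$, and expand the rational coefficients at $s = \infty$. Then $\hat f$ becomes the series \eqref{eq:regrade} with $\lambda = \lambda(s)$. This substitution gives an element of $\C((x))((1/s))$, because only nonpositive powers of $\lambda$ occur. In this field, $\Theta_1 = -d/ds$ acts by
\[
\Theta_1(s^{-j}a) = s^{-j}\Big(1 + \frac{1}{s} - m\frac{\lambda'(s)}{\lambda(s)}\Big)\vartheta a + js^{-j-1}a,
\]
so its leading part is again $\vartheta$.

The splitting \eqref{eq:split} survives the substitution. The coefficients of $G'$ are now elements of $\mathcal{A}_\Pi$ that do not involve $\lambda$. Every other marked shape has a larger value of $\sum d_j$ than the shapes defining $h_\Pi$. The leading coefficient of $G''$ is therefore a nonzero constant times $h_\Pi$, and its order is at least $\mu$. The argument from \eqref{eq:t1} onward now applies with the single derivation $\Theta_1$ and with $\mathcal{C} = \C[s]$, and it gives the same contradiction.
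\end{proof}

The threshold in Theorem \ref{thm:wait} is sharp. For $k = 2$, we have $\mathbb{E}_\lambda\tau_2 = \lambda^{-1}\big(1 + (1 - e^{-\lambda})^{-1}\big)$. For $k = 3$, formula (4.6) of \cite{Yuan} and \eqref{eq:U} give
\begin{equation}
\mathbb{E}_\lambda\tau_3 = \frac{1}{\lambda}\left(1 + \frac{1 + \alpha_1e^{\lambda\alpha_2}}{\alpha_1^2 + \alpha_2e^{-\lambda\alpha_1}}\right), \qquad \alpha_{1,2} = \frac{1 \pm \sqrt{1 - 4e^{-\lambda}}}{2}.
\end{equation}
Every elementary function satisfies an algebraic differential equation. The mean waiting time for a cluster of $k$ points is therefore an elementary function of the intensity exactly when $k \le 3$.

\end{document}
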